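# Sharp Convergence of Grounded Voltages as the Ground Vanishes

Claude

*Autonomous unpublished manuscript*

## Abstract

A point cloud can be described by voltages. One joins nearby points by resistors, holds a source region at voltage one, and lets every point leak current to the ground with weight $\rho$. Bhattacharjee, Cloninger, Freund and Oslandsbotn proved that, for a fixed kernel and a fixed $\rho$, the voltage computed from $n$ samples converges pointwise. Their error bound is informative only when $\rho\gg n^{-1/4}$. Resolving fine geometry, however, forces $\rho$ to tend to zero quickly.

We determine the exact worst-case dependence on the ground. For every distribution, symmetric kernel and source, the voltage has bias $O(1/(n\rho))$, sub-Gaussian error $O(1/\sqrt{n\rho})$ at each point, and error $O(\sqrt{\log n/(n\rho)})$ uniformly over the sample. The constants are absolute, and all three orders are attained. Thus $n\rho\to\infty$ is the exact condition for distribution-free pointwise convergence, and $n\rho/\log n\to\infty$ is the exact condition for uniform convergence.

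When the data have no bottlenecks at the scale of the kernel, the mass of a neighborhood can replace $\rho$. On a $d$-dimensional manifold with bandwidth $r$, this identifies the limit as the solution of a screened Laplace equation. The uniform error is $O(r+\sqrt{\log n/(nr^d)})$, down to the connectivity scale.

## 1 Introduction

Many methods of non-linear dimensionality reduction use functions on a neighborhood graph as coordinates. Eigenvectors of the graph Laplacian are the classical choice. Bhattacharjee, Cloninger, Freund and Oslandsbotn [1] proposed *grounded voltages* instead. Each voltage is concentrated near one landmark, and different voltages can be computed separately.

Such coordinates are meaningful only if they reflect the distribution and not the particular sample. The main theorem of [1] provides this guarantee: with the kernel and the ground weight $\rho$ held fixed, the sample voltage $v_n^*(x)$ tends in probability to a population voltage $v^*(x)$. The proof yields an error of order $\rho^{-2}\sqrt{\log n/n}$.

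The dependence on $\rho$ matters. On $d$-dimensional data with kernel radius $r$, the voltage extends a fixed distance from its source when $\rho$ is of order $r^{d+2}$. The bound of [1] then asks for more than $r^{-4d-8}$ samples, although about $r^{-d}$ samples already connect the graph. Up to a logarithm, we show that the smaller number suffices.

This paper makes the following contributions.

- We bound the bias, the pointwise error and the uniform error in terms of $n\rho$, with no assumption on the geometry (Theorem 4.1).
- We prove matching lower bounds and obtain the exact thresholds for convergence (Theorem 4.2 and Corollary 4.3).
- Under a local condition that involves no smoothness, we reduce the dependence on $\rho$ to a logarithm (Theorem 4.5).
- We describe the limiting operator on closed manifolds, a question raised at the end of [1], with a uniform rate down to the connectivity scale (Theorem 4.7).

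Section 2 sets up grounded graphs. Section 3 explains the method and states its deterministic ingredients. Section 4 contains the convergence theorems, and Section 5 lists remaining questions. The proofs are in the appendices.

### 1.1 Relations to earlier work

#### Related work on voltages over metric spaces

Effective resistance between single points degenerates in large geometric graphs [3]. Source regions were introduced in [1] to avoid this. The sequel [2] proves pointwise convergence for a source and a sink region, again for a fixed kernel, under a quantitative connectivity assumption. We take the model and its scaling from [1].

#### Related work on graph Laplacians with shrinking bandwidth

- **Maximum principle methods** turn pointwise consistency of the graph Laplacian into uniform error bounds [4, 5]. The closest result is that of Calder, Slepčev and Thorpe [5, Theorem 2.1], for harmonic extension in smooth Euclidean domains. For a fully labeled region, their error is $r\log(1/r)+\sqrt{\log n/(nr^{d+2})}$. They ask in [5, Remark 2.8] what happens between the scales $nr^d\asymp\log n$ and $nr^{d+2}\asymp\log n$. Theorem 4.7 covers this range for the grounded problem on closed manifolds.
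- **Variational and homogenization methods** reach sparser graphs. Examples are mean-square convergence [5], rates for Poisson equations with bounded data [6], and spectral convergence on Poisson point clouds [7]. These works use the Euclidean structure of the data.

#### Related work on the tools

Leave-one-out estimates of bias and variance are the jackknife [8], and viewing symmetric statistics as reverse martingales is classical [9]. We combine these with Freedman's inequality [10]. The use of the square root of a Green function comes from the theory of Hardy inequalities [11]. Sums of absolute values of currents also appear in the localization of electrical flows [12]. The main new ingredient is Lemma 3.2.

## 2 Grounded Resistor Graphs

### 2.1 Finite graphs

**Definition 2.1 (Grounded graph).** A grounded graph consists of a finite set $V$, symmetric weights $W(z,j)\in[0,1]$ with $W(j,j)=0$, a possibly empty source set $S\subseteq V$, and a ground weight $\gamma>0$. We put $\bar V=V\cup\{\partial\}$ and $W(\partial,j)=W(j,\partial)=\gamma$. Functions on $V$ are extended by zero at the ground $\partial$.

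For $j\in V$ write $\nabla_jf(z)=f(z)-f(j)$ and
$$
Hf(j)=-\sum_{z\in\bar V}W(z,j)\nabla_jf(z),\qquad
\Gamma_j(f,f')=\sum_{z\in\bar V}W(z,j)\nabla_jf(z)\nabla_jf'(z).
$$
We abbreviate $\Gamma_j(f)=\Gamma_j(f,f)$, and write $\Gamma(f)$ for the function $j\mapsto\Gamma_j(f)$.

The *voltage* $v:V\to[0,1]$ solves $v=1$ on $S$ and $Hv=0$ off $S$. The *Green matrix* $G$ is the inverse of the principal submatrix of $H$ on $V\setminus S$, extended by zero. We write $g_y=G(y,\cdot)$.

The matrix $G$ is symmetric. By the maximum principle it is nonnegative, with row sums at most $1/\gamma$. If $f$ vanishes on $S$, then $f=GHf$. We record three consequences.

First, expanding squares gives the left identity below. Applying it to $v$ gives the right one:
$$
H(f^2)=2fHf-\Gamma(f),\qquad G\Gamma(v)=v-v^2\le\tfrac14. \tag{2.1}
$$
Second, let $A=\{g_y>s\}$ with $s\ge0$, or $A=\{g_y\ge s\}$ with $s>0$. Summing $Hg_y$ over $A$ gives
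$$
\sum_{z\in A,\;w\in\bar V\setminus A}W(z,w)\,|g_y(z)-g_y(w)|\le1. \tag{2.2}
$$
Third, if $\bar v$ is the voltage after the ground weight is raised to $\gamma+\rho$, then
$$
v-\bar v=\rho\,G\bar v\in[0,\rho/\gamma]. \tag{2.3}
$$

### 2.2 Graphs sampled from a distribution

Let $(M,\mu)$ be a probability space, $k:M\times M\to[0,1]$ a symmetric measurable kernel, $M^s\subseteq M$ a measurable source, and $0<\rho\le1$. The case $\rho>1$ reduces to $\rho=1$ on dividing $k$ by $\rho$.

**Definition 2.2 (Grounded metric voltage).** For a probability measure $\nu$ on $M$, let $v_\nu:M\to[0,1]$ be the function that equals one on $M^s$ and satisfies
$$
v_\nu(x)=\frac{\int k(x,y)v_\nu(y)\,d\nu(y)}{\rho+\int k(x,y)\,d\nu(y)},\qquad x\notin M^s. \tag{2.4}
$$
Given i.i.d. samples $X_1,X_2,\dots$ from $\mu$ with empirical measures $\mu_n$, set $v^*=v_\mu$ and $v_n^*=v_{\mu_n}$.

The right side of (2.4) is a contraction in the supremum norm, so $v_\nu$ exists and is unique [1, Theorem 5.2]. On the sample, $v_n^*$ is the voltage of the graph with weights $k(X_i,X_j)$ and ground weight $n\rho$. Off the sample, (2.4) is the extension used in the convergence proof of [1]. (The display in Definition 5.3 there omits the ground term.)

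## 3 Outlining the method and comparing to existing bounds

The argument of [1] inserts $v^*$ into the sample equation and bounds the largest residual. This ignores cancellation between residuals at different vertices. We instead pass from $m$ samples to $m-1$ by deleting a random vertex. We show that the voltage at a fixed point is almost a martingale under these deletions.

| Argument | Assumption | Uniform error on the sample |
|---|---|---|
| Proof in [1] | none | $\rho^{-2}\sqrt{\log n/n}$ |
| Maximum principle, see (B.1) | none | $\rho^{-1}\sqrt{\log n/n}$ |
| Theorem 4.1 (optimal) | none | $\rho^{-1/2}\sqrt{\log n/n}$ |
| Theorem 4.5 | cells of mass $\delta$, and $\rho\ge n^{-O(1)}$ | $\delta^{-1/2}\sqrt{\log n/n}$ |

### 3.1 Deleting one vertex

In a finite grounded graph, put $B_jf(z)=-W(z,j)\nabla_jf(z)$ for $z\in V$, so that $H=\gamma-\sum_{j\in V}B_j$. Let $v^j$ solve
$$
v^j=1\ \text{ on }S,\qquad (H+B_j)v^j=0\ \text{ off }S.
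$$
On $V\setminus\{j\}$, this is the voltage of the graph with $j$ deleted. At $j$, it is the extension of that voltage, as in (2.4). Set $e_j=v^j-v$.

Fix a vertex $x$. The *load* $\eta$ and the *remainder* $R$ are
$$
\eta=\max_{y,j\in V,\ y\ne j}\ \sum_{z\in\bar V}W(z,j)|\nabla_jg_y(z)|,\qquad
R=\sum_{j\ne x}|\Gamma_j(g_x,e_j)|.
$$
The load is the largest total current on the edges at one vertex when a unit current is injected at another.

**Lemma 3.1.** *We have $\eta\le2/\gamma$ and $\|e_j\|_\infty\le\eta$ for all $j$. Moreover,*
$$
\Big|\sum_{j\ne x}e_j(x)+\gamma Gv(x)\Big|\le\eta+R,\qquad
\sum_{j\ne x}e_j(x)^2\le\eta+4\eta^2R.
$$

The term $\gamma Gv(x)$ will cancel against the change in ground weight that accompanies a deletion. The task is therefore to bound $R$.

### 3.2 Bounding the remainder

The remainder measures how the effect of deleting $j$ returns to the neighbors of $j$. The next lemma controls this with no logarithmic loss, which is what the exact pointwise threshold requires.

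**Lemma 3.2.** *In any grounded graph, let $g=g_y$ and $\phi:V\times V\to[0,\infty)$. Then*
$$
\sum_{j,z,w\in V}W(z,j)|\nabla_jg(z)|\,G(z,w)\,W(w,j)\phi(w,j)\le\frac{29}{\gamma}\,\|\phi\|_g,
$$
*where $\|\phi\|_g^2=\sum_{j,w\in V}W(w,j)\,(g(w)+g(j))\,\phi(w,j)^2$.*

**Proposition 3.3.**

1. *If $\gamma\ge2$, then $R\le87/\gamma$.*
2. *If $\eta\le1/4$, then $R\le6\eta\,\big(3+\log_+(|V|^2/\gamma)\big)$.*

## 4 Analysis of the voltage under a vanishing ground

### 4.1 Convergence for arbitrary kernels

Our main result holds in the full generality of Section 2.2.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following hold for all $M,\mu,k,M^s$, all $0<\rho\le1$, $n\ge2$, $x\in M$ and $t\ge1$.*

1. *(Bias)*
$$|\mathbb E\,v_n^*(x)-v^*(x)|\le \frac{C}{n\rho}.$$
2. *(Pointwise error) With probability at least $1-e^{-t}$,*
$$\sup_{m\ge n}|v_m^*(x)-v^*(x)|\le C\sqrt{\frac{t}{n\rho}}.$$
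3. *(Uniform error) With probability at least $1-e^{-t}$,*
$$\max_{i\le n}|v_n^*(X_i)-v^*(X_i)|\le C\sqrt{\frac{t+\log n}{n\rho}}.$$

None of these orders can be improved, even for the radial kernel $k(x,y)=\mathbf 1\{\operatorname{dist}(x,y)\le r\}$ and a large source.

**Theorem 4.2.** *There are absolute constants $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $0<\rho\le1$, there are a finite metric probability space, a radial kernel, a source of mass $1/2$ and a point $x$ such that*
$$
|\mathbb E\,v_n^*(x)-v^*(x)|\ge c\min\Big\{1,\frac1{n\rho}\Big\},
$$
*and each of the following events has probability at least $c$:*
$$
|v_n^*(x)-v^*(x)|\ge c\min\Big\{1,\frac1{\sqrt{n\rho}}\Big\},\qquad
\max_{i\le n}|v_n^*(X_i)-v^*(X_i)|\ge c\min\Big\{1,\sqrt{\frac{\log n}{n\rho}}\Big\}.
$$

Together the two theorems give the thresholds.

**Corollary 4.3.** *Fix a sequence $\rho_n\in(0,1]$, and allow the space, distribution, kernel, source and point to depend on $n$. The pointwise error tends to zero in probability for every such choice if and only if $n\rho_n\to\infty$. The same holds for the uniform error on the sample if and only if $n\rho_n/\log n\to\infty$.*

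### 4.2 Convergence without bottlenecks

A much smaller ground is allowed if current can spread out locally.

**Definition 4.4.** The model is *$(\delta,K)$-regular* if $M$ has a finite measurable partition into cells, and the cells are the vertices of a connected graph with graph distance $\mathsf d$, such that:

1. $\delta\le\mu(Q)\le K\delta$ for every cell $Q$;
2. $k\ge1/K$ on $Q\times Q'$ whenever $\mathsf d(Q,Q')\le1$;
3. $\sum_{Q'}(1+\mathsf d(Q,Q'))\sup_{Q\times Q'}k\le K$ for every $Q$;
4. every cell that meets $M^s$ is within distance $K$ of a cell $Q'$ with $\mu(Q'\cap M^s)\ge\delta$.

**Theorem 4.5.** *Suppose the model is $(\delta,K)$-regular, and let $0<\rho\le1$, $n\ge2$, $x\in M$ and $t\ge1$. With probability at least $1-e^{-t}$,*
$$
|v_n^*(x)-v^*(x)|\le C_K\Big(\sqrt{\frac t{n\delta}}+\frac{\log(n/\rho)}{n\delta}\Big),
$$
*where $C_K$ depends only on $K$. With the same probability, $\max_{i\le n}|v_n^*(X_i)-v^*(X_i)|$ obeys this bound with $t+\log n$ in place of $t$.*

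Both kernels considered in [1] are covered, including on fractals and for discontinuous densities.

**Proposition 4.6.** *Let $M$ be a compact geodesic space with $A^{-1}s^d\le\mu(B(x,s))\le As^d$ for all $x$ and $0<s\le\operatorname{diam}M$. Let $k$ be the radial or Gaussian kernel of bandwidth $r\le\operatorname{diam}M$, and let $M^s$ be a measurable union of closed balls of radius $r$. Then the model is $(\delta,K)$-regular with $\delta=A^{-1}(r/17)^d$ and $K=K(A,d)$.*

### 4.3 The limiting operator

Let $M$ be a closed connected smooth Riemannian manifold of dimension $d$, and let $\mu$ have a smooth positive density $p$. Let $M^s$ be the closure of a nonempty open set with smooth boundary. Fix $\lambda>0$, and let $u$ be the continuous solution of
$$
p^{-1}\operatorname{div}(p^2\nabla u)=\lambda u\ \text{ in }M\setminus M^s,\qquad u=1\ \text{ on }M^s.
$$
Write $\omega_d$ for the volume of the Euclidean unit ball.

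**Theorem 4.7.** *Take the radial kernel of radius $r$ and $\rho=\lambda\omega_dr^{d+2}/(2d+4)$. There are $C,r_0>0$, depending only on $M,p,M^s,\lambda$, such that for all $r\le r_0$ and $n\ge2$, with probability at least $1-n^{-2}$,*
$$
\sup_{x\in M}|v_n^*(x)-u(x)|\le C\Big(r+\sqrt{\frac{\log n}{nr^d}}\Big).
$$

Uniform convergence thus holds whenever $r\to0$ and $nr^d/\log n\to\infty$. If $nr^d$ is a small multiple of $\log n$, the graph has isolated vertices [13], and outside the source these have voltage zero. The choice $r=(\log n/n)^{1/(d+2)}$ gives error $(\log n/n)^{1/(d+2)}$, whereas pointwise consistency of the Laplacian leads to the exponent $1/(d+4)$.

## 5 Conclusion and future work

In the worst case, the accuracy of a grounded voltage is governed by $n\rho$, the weight of a ground edge relative to an ordinary edge. Without bottlenecks, the number of neighbors takes over this role.

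Two questions remain. First, our lower bounds concern the distribution-free problem, and we do not claim that the rate in Theorem 4.7 is optimal for a fixed smooth source. Second, our estimates are additive. Relative error bounds would be useful far from a landmark, where the voltage is exponentially small.

## Appendix A. Proofs from Section 3

### A.1 Proof of Lemma 3.1

For $y\ne j$,
$$
\sum_{z\in\bar V}W(z,j)g_y(j)\le\sum_{z\in V}W(z,j)g_y(z)\le1/\gamma.
$$
Indeed, the first step is an equality if $j\notin S$, and its left side vanishes otherwise. Hence $\eta\le2/\gamma$.

Call $f$ *balanced at $j$* if $j\in S$ or $Hf(j)=0$. Since $B_jf(j)=0$ for every $f$, the functions $v$, $v^j$ and $e_j$ are balanced at $j$. For balanced $f$ we have $g_y(j)Hf(j)=0$, so
$$
-GB_jf(y)=\sum_{z\in\bar V}W(z,j)g_y(z)\nabla_jf(z)=\Gamma_j(g_y,f). \tag{A.1}
$$
For such $f$ and all $y$,
$$
|\Gamma_j(g_y,f)|\le\eta\max_{z\in\bar V}|\nabla_jf(z)|. \tag{A.2}
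$$
For $y\ne j$ this follows from the definition of $\eta$. For $y=j$, note that $GB_jf$ either vanishes at $j$ or satisfies $HGB_jf(j)=0$. In the latter case its value at $j$ is an average of its other values.

Off $S$ we have $He_j=-B_jv^j$. By (A.1),
$$
e_j(y)=\Gamma_j(g_y,v^j)=\Gamma_j(g_y,v)+\Gamma_j(g_y,e_j). \tag{A.3}
$$
As $0\le v^j\le1$, (A.2) gives $\|e_j\|_\infty\le\eta$, and then $|\Gamma_j(g_x,e_j)|\le2\eta^2$.

Off $S$ we also have $\sum_jB_jv=\gamma v$, so $\sum_{j\in V}\Gamma_j(g_x,v)=-\gamma Gv(x)$. The term $j=x$ has absolute value at most $\eta$. With (A.3), this proves the first displayed bound of the lemma.

Finally, Cauchy–Schwarz and (2.1) give
$$
\sum_{j\ne x}\Gamma_j(g_x,v)^2\le\eta\sum_{j\in V}\sum_{z\in\bar V}W(z,j)(g_x(z)+g_x(j))(\nabla_jv(z))^2\le2\eta\,G\Gamma(v)(x)\le\frac\eta2.
$$
Also $\sum_{j\ne x}\Gamma_j(g_x,e_j)^2\le2\eta^2R$. The second bound follows from (A.3). ∎

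### A.2 Proof of Lemma 3.2

We may assume $y\notin S$. The set $U=\{g>0\}$ is the connected component of $y$ in $V\setminus S$. Only terms with $z,w\in U$ contribute to the sum. If $f$ is supported on $U$, then $Hf=0$ on $V\setminus(S\cup U)$.

Define the *level* $\ell(j)=2^{\lceil\log_2g(j)\rceil}$, with $\ell(j)=0$ when $g(j)=0$. Call a pair $(z,j)$ *steep* if $g(z)>2\ell(j)$. We split the sum according to whether $(z,j)$ is steep.

**Pairs that are not steep.** Let $h=\sqrt g$. For these pairs $g(z)\le4g(j)$, so $|\nabla_jg(z)|\le3h(j)|\nabla_jh(z)|$. Put
$$
F(j,w)=\sum_{z\in U}G(w,z)W(z,j)|\nabla_jh(z)|.
$$
On $U$ we have $Hg\ge0$, so $\Gamma(h)\le2hHh$ by (2.1). Cauchy–Schwarz and $W\le1$ give
$$
\sum_jF(j,w)^2\le Gh(w)\sum_{z\in U}G(w,z)\frac{\Gamma_z(h)}{h(z)}\le2\,h(w)\,Gh(w).
$$
The operator norm of $G$ on $\ell^2$ is at most $1/\gamma$, and $\sum h^2\le1/\gamma$. Hence $\sum_{j,w}F(j,w)^2\le2/\gamma^2$. These pairs therefore contribute at most
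$$
3\sum_{j,w}F(j,w)W(w,j)h(j)\phi(w,j)\le\frac{3\sqrt2}{\gamma}\|\phi\|_g. \tag{A.4}
$$

**An occupation estimate.** Let $Z_t$ be the continuous-time chain started at $y$ with jump rates $W$, killed at rate $\gamma$ and on entering $S$. Its Green matrix is $G$. Its lifetime $\zeta$ is dominated by an exponential variable of rate $\gamma$. Set
$$
a_j(z)=W(z,j)\mathbf 1\{(z,j)\text{ is steep}\},\qquad A_j(t)=\int_0^{t}a_j(Z_s)\,ds\quad(t\le\zeta).
$$
Partition $V$ into groups $I_1,I_2,\dots$, each of constant level, listed in nondecreasing order of level. Put
$$
N_i(t)=\Big(\sum_{j\in I_i}A_j(t)^2\Big)^{1/2},\qquad \sigma_i=\sum_{j\in I_i}a_j,\qquad q_i=\gamma+\sigma_1+\dots+\sigma_i.
$$
We claim that
$$
\mathbb E\sum_iN_i(\zeta)^3\le\frac{108}{\gamma}\max_{z\in U}\sum_i\frac{\sigma_i(z)^{3/2}}{q_i(z)^2}. \tag{A.5}
$$

To prove this, fix a group $I_i$ of level $\ell$. Let $\chi=\min\{1,g/(2\ell)\}$, or $\chi=\mathbf 1_U$ if $\ell=0$. At a vertex $z\in U$ with $g(z)\le2\ell$, we have $H\chi(z)\ge Hg(z)/(2\ell)\ge0$. At a vertex with $g(z)>2\ell$, we have $\chi(z)=1$, while $\chi\le1/2$ on $I_1\cup\dots\cup I_i$. So $H\chi(z)\ge q_i(z)/2$ there. Consequently $\kappa=q_i\mathbf 1\{g>2\ell\}$ satisfies $G\kappa\le2\chi\le2$.

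The process $N_i$ is nondecreasing and Lipschitz. By Fubini's theorem and the Markov property,
$$
\mathbb E\int_0^\zeta N_i(t)^3\kappa(Z_t)\,dt=\mathbb E\int_0^\zeta(N_i^3)'(s)\,G\kappa(Z_s)\,ds\le2\,\mathbb EN_i(\zeta)^3.
$$
Since $a_j\le1$, we have $N_i'(t)\le\sigma_i(Z_t)^{1/2}$. Moreover $\kappa=q_i$ wherever $\sigma_i>0$. Hölder's inequality now gives
$$
\mathbb EN_i(\zeta)^3\le3\,\mathbb E\int_0^\zeta N_i(t)^2\sigma_i(Z_t)^{1/2}dt
\le3\big(2\,\mathbb EN_i(\zeta)^3\big)^{2/3}\Big(\mathbb E\int_0^\zeta\frac{\sigma_i^{3/2}}{q_i^2}(Z_t)\,dt\Big)^{1/3}.
$$
The left side is finite because $N_i(\zeta)\le|V|^{1/2}\zeta$. Rearranging, summing over $i$ and using $\mathbb E\zeta\le1/\gamma$ proves (A.5).

We use (A.5) for two partitions. For singletons, $\sigma_i\le1$, and $\sum_i\sigma_i/q_i^2\le\int_\gamma^\infty q^{-2}dq=1/\gamma$. For the partition into whole levels, $\sigma_i\le q_i$, and $\sum_i\sigma_i/q_i^{3/2}\le2/\sqrt\gamma$. Writing $N_*^2=\max_\ell\sum_{j:\ell(j)=\ell}A_j(\zeta)^2$, we obtain
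$$
\mathbb E\sum_jA_j(\zeta)^3\le108\,\gamma^{-2},\qquad \mathbb EN_*^3\le216\,\gamma^{-3/2}. \tag{A.6}
$$

**Steep pairs.** Here $W(z,j)|\nabla_jg(z)|\le g(z)a_j(z)$. By the Markov property and Cauchy–Schwarz, these pairs contribute at most
$$
\mathbb E\int_0^\zeta\sum_jA_j(t)W(Z_t,j)\phi(Z_t,j)\,dt\le\|\phi\|_g\,\Sigma^{1/2},
$$
where
$$
\Sigma=\mathbb E\int_0^\zeta\sum_jA_j(t)^2\,W(Z_t,j)\,\frac{g(Z_t)}{g(Z_t)+g(j)}\,dt.
$$
When $(Z_t,j)$ is steep, $W(Z_t,j)=A_j'(t)$. Those terms of $\Sigma$ total at most $\frac13\mathbb E\sum_jA_j(\zeta)^3$.

For the other terms, $\ell(j)\ge g(Z_t)/2$, and the fraction is at most $2g(Z_t)/\ell(j)$. The sum of $2g(Z_t)/\ell$ over dyadic $\ell\ge g(Z_t)/2$ is at most $8$. These terms therefore total at most $8\,\mathbb E[\zeta N_*^2]$.

By (A.6), Hölder's inequality and $\mathbb E\zeta^3\le6\gamma^{-3}$,
$$
\Sigma\le\big(36+8\cdot6^{1/3}\cdot36\big)\gamma^{-2}\le(24/\gamma)^2.
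$$
Adding (A.4) finishes the proof, since $24+3\sqrt2<29$. ∎

### A.3 Proof of Proposition 3.3

**Part 1.** For $j\ne x$ we have $e_j(j)Hg_x(j)=0$, and hence
$$
\Gamma_j(g_x,e_j)=\sum_{z\in V}W(z,j)\nabla_jg_x(z)\,e_j(z). \tag{A.7}
$$
Let $\tilde G$, with rows $\tilde g_y$, be the Green matrix for ground weight $\gamma-1$. Put $f=\tilde G|B_jv|\ge0$. Since $B_jf\ge-f$, off $S$ we have
$$
(H+B_j)f=|B_jv|+f+B_jf\ge|B_jv|,\qquad (H+B_j)e_j=-B_jv.
$$
The operator $H+B_j$ obeys the maximum principle, so $|e_j|\le f$. That is,
$$
|e_j(z)|\le\sum_{w\in V}\tilde G(z,w)W(w,j)\phi(w,j),\qquad\phi(w,j)=|v(w)-v(j)|. \tag{A.8}
$$
The resolvent identity $\tilde G-G=G\tilde G=\tilde GG$ and (2.1) give
$$
g_x=\tilde g_x-\sum_yG(x,y)\tilde g_y,\qquad
\|\phi\|_{\tilde g_y}^2\le2\,\tilde G\Gamma(v)(y)\le\frac12\Big(1+\frac1{\gamma-1}\Big)\le1.
$$
Insert (A.8) and this expansion of $g_x$ into (A.7). Applying Lemma 3.2 to each $\tilde g_y$ yields
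$$
R\le\Big(1+\frac1\gamma\Big)\frac{29}{\gamma-1}\le\frac{87}\gamma.
$$

**Part 2.** We first show that
$$
\Gamma_j(e_j)^{1/2}\le4\eta\,\Gamma_j(v)^{1/2}\qquad(j\notin S). \tag{A.9}
$$
Let $\pi$ be the probability measure proportional to $W(\cdot,j)$ on the neighbors of $j$ in $\bar V$. On $\ell^2(\pi)$, consider the self-adjoint operators
$$
Pf=f-\pi(f),\qquad Tf(y)=\sum_zG(y,z)W(z,j)f(z).
$$
For a neighbor $y$ we have $\pi(g_y)=g_y(j)$, so $TPf(y)=\sum_zW(z,j)\nabla_jg_y(z)f(z)$. Thus $TP$ has norm at most $\eta$ on $\ell^\infty$, and $PTP$ has norm at most $2\eta$ there. This bounds the eigenvalues of $PTP$. Being self-adjoint, $PTP$ has norm at most $2\eta$ on $\ell^2(\pi)$ as well.

Both $v^j$ and $e_j$ are balanced at $j$, so (A.1) and (A.3) give $\nabla_je_j=PTP\,\nabla_jv^j$. Therefore
$$
\Gamma_j(e_j)^{1/2}\le2\eta\big(\Gamma_j(v)^{1/2}+\Gamma_j(e_j)^{1/2}\big),
$$
and (A.9) follows from $\eta\le1/4$.

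Now let $g=g_x$, $h=\sqrt g$ and $\Lambda=\sum_j\Gamma_j(h)$. We have $|\nabla_jg|\le|\nabla_jh|^2+2h(j)|\nabla_jh|$ and $|\nabla_je_j|\le2\eta$. Since $h=0$ on $S$, (A.9) and (2.1) give
$$
R\le2\eta\Lambda+8\eta\sum_j\Gamma_j(h)^{1/2}\big(g(j)\Gamma_j(v)\big)^{1/2}\le2\eta\Lambda+4\eta\sqrt\Lambda.
$$

It remains to show $\Lambda\le3+\log_+(|V|^2/\gamma)$. The ground edges contribute $\gamma\sum g\le1$. For $a\ge b\ge0$ and $\tau=|V|^{-2}$, Cauchy–Schwarz gives
$$
(\sqrt a-\sqrt b)^2\le\Big(\sqrt\tau+\int_{b\vee\tau}^{a\vee\tau}\frac{ds}{2\sqrt s}\Big)^2\le2\tau+\frac{a-b}2\int_{b\vee\tau}^{a\vee\tau}\frac{ds}s.
$$
Apply this to the values of $g$ on each edge inside $V$, which $\Lambda$ counts twice. By (2.2) and $g\le1/\gamma$, these edges contribute at most $2+\log_+(1/(\gamma\tau))$. ∎

## Appendix B. Proofs from Section 4

### B.1 The deletion martingale

Fix $x\in M$ and set $X_0=x$. Let $\mathcal G_m(\gamma)$ be the graph on $\{0,\dots,m\}$ with weights $k(X_i,X_j)$ for $i\ne j$, source $\{i:X_i\in M^s\}$ and ground weight $\gamma$. Let $Y_m$ be the voltage at vertex $0$ in $\mathcal G_m(m\rho)$.

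For fixed $\rho$, almost surely,
$$
|Y_m-v^*(x)|=O\big(\rho^{-1}\sqrt{\log m/m}\big). \tag{B.1}
$$
This is essentially the argument of [1]. Put $f(i)=v^*(X_i)$ and let $i$ be outside the source. Given $X_i$, the residual $Hf(i)$ is the sum over $j\ne i$ of the independent terms $\rho f(i)+k(X_i,X_j)(f(i)-f(j))$. They are bounded by $2$, and by (2.4) they are centered unless $j=0$. Hoeffding's inequality, a union bound and Borel–Cantelli show that the largest residual is $O(\sqrt{m\log m})$. Since $f-v=GHf$, (B.1) follows.

Let $\eta_m$ and $R_m$ be the load and the remainder at vertex $0$ of $\mathcal G_m((m-1)\rho)$.

**Lemma B.1.** *Let $\theta\in[1/n,1]$ and let $b_m\in[0,1]$ be deterministic. Put*
$$
E_m=\Big\{\eta_m\le\frac1{m\theta},\ R_m\le b_m\Big\},\qquad E=\bigcap_{m>n}E_m,\qquad\beta=\frac3{n\theta}+\sum_{m>n}\frac{b_m}m.
$$
*Then for $0<\epsilon\le1$,*
$$
\Pr\Big[E\text{ and }\sup_{m\ge n}|Y_m-v^*(x)|>\beta+\epsilon\Big]\le2e^{-n\theta\epsilon^2/48}.
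$$
*If $\Pr[E]=1$, then also $|\mathbb EY_n-v^*(x)|\le\beta$.*

*Proof.* Let $\mathcal F_m$ be the $\sigma$-field of events invariant under permutations of $X_1,\dots,X_m$. These $\sigma$-fields decrease in $m$, and both $Y_m$ and $E_m$ are $\mathcal F_m$-measurable. Put $\Delta_m=Y_{m-1}-Y_m$.

Compute $v$, $G$ and $e_j$ in $\mathcal G_m((m-1)\rho)$, and let $\bar v$ be the voltage of $\mathcal G_m(m\rho)$. Then $Y_{m-1}=v(0)+e_m(0)$ and $Y_m=\bar v(0)$. By exchangeability and (2.3), the conditional law of $\Delta_m$ given $\mathcal F_m$ is uniform on the list
$$
e_j(0)+\rho\,G\bar v(0),\qquad j=1,\dots,m.
$$
Here $0\le\rho G\bar v\le1/(m-1)$. The first-order terms cancel, because
$$
\Big|\rho G\bar v-\frac{(m-1)\rho}{m}Gv\Big|=\Big|\frac\rho mGv-\rho G(v-\bar v)\Big|\le\frac1{(m-1)^2}.
$$
Lemma 3.1 therefore gives, on $E_m$,
$$
|\Delta_m|\le\frac3{m\theta},\qquad
\mathbb E[\Delta_m^2\mid\mathcal F_m]\le\frac{18}{m^2\theta},\qquad
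\big|\mathbb E[\Delta_m\mid\mathcal F_m]\big|\le\frac1{(m-1)^2}+\frac1{m^2\theta}+\frac{b_m}m.
$$
The last bounds sum over $m>n$ to at most $\beta$. With (B.1) and bounded convergence, this proves the claim about $\mathbb EY_n$.

For $m=N,N-1,\dots,n+1$, the variables $\mathbf 1_{E_m}(\Delta_m-\mathbb E[\Delta_m\mid\mathcal F_m])$ are martingale differences. They are bounded by $b=6/(n\theta)$, and their conditional variances sum to at most $s^2=18/(n\theta)$. Under these two conditions, Freedman's inequality [10] states that some partial sum exceeds $\epsilon$ in absolute value with probability at most $2\exp(-\epsilon^2/(2s^2+2b\epsilon))$. Hence
$$
\Pr\Big[E\text{ and }\max_{n\le m\le N}|Y_m-Y_N|>\beta+\epsilon\Big]\le2e^{-n\theta\epsilon^2/48}.
$$
Let $N\to\infty$, using (B.1) and Fatou's lemma. ∎

Two comparisons transfer the lemma to $v_n^*$. Deleting vertex $0$ from $\mathcal G_m(m\rho)$ and extending to it produces $v_m^*(x)$. So Lemma 3.1 gives
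$$
|v_m^*(x)-Y_m|\le\eta\big(\mathcal G_m(m\rho)\big). \tag{B.2}
$$
Next, conditionally on $X_n=x$, the value $v_n^*(X_n)$ is the voltage at $0$ in $\mathcal G_{n-1}(n\rho)$. So (2.3) gives
$$
|v_n^*(X_n)-Y_{n-1}|\le1/(n-1). \tag{B.3}
$$

### B.2 Proof of Theorem 4.1

Voltages lie in $[0,1]$. In the three parts we may therefore assume that $n\rho$ exceeds a large absolute constant times $1$, $t$ and $t+\log n$, respectively.

For $m>n$, Lemma 3.1 and Proposition 3.3(1) give $\eta_m\le4/(m\rho)$ and $R_m\le174/(m\rho)$ for every sample. Thus Lemma B.1 applies with $\theta=\rho/4$ and $b_m=174/(m\rho)$. We have $\Pr[E]=1$ and $\beta\le186/(n\rho)$.

The right side of (B.2) is at most $2/(m\rho)$, which proves part 1. Part 2 follows by taking $\epsilon^2=96t/(n\theta)$.

For part 3, condition on $X_n=x$. Apply the same bound on $Y$ with $n-1$ and $t+\log n$ in place of $n$ and $t$, and use (B.3). The claimed bound at $X_n$ then fails with probability at most $e^{-t}/n$. Exchangeability and a union bound finish the proof. ∎

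### B.3 Proof of Theorem 4.2

Let $N=\lceil\sqrt n\rceil$, $M^s=\{0,1\}^N$ and $M=M^s\sqcup\{1,\dots,N\}$. Give each $a\in\{1,\dots,N\}$ mass $1/(2N)$. Distribute the remaining mass $1/2$ on $M^s$ so that the coordinates are independent Bernoulli variables with mean $q=\rho/4$.

Put $a$ and $\omega\in M^s$ at distance $1$ if $\omega_a=1$, and put all other distinct pairs at distance $2$. Use the radial kernel of radius $1$, and take $x=1$.

Let $T_a$ count the samples in $M^s$ with $\omega_a=1$, and let $L=\mathbb ET_a=n\rho/8$. With $f(s)=s/(8+s)$, equation (2.4) gives
$$
v^*(a)=f(1)=1/9,\qquad v_n^*(a)=f(T_a/L).
$$
All of $1,\dots,N$ are sampled with probability at least $1-Ne^{-n/(2N)}$, which tends to one. It thus suffices to bound the errors at these points from below.

**The case $L<1$.** Here $\Pr[T_1=0]=(1-\rho/8)^n\ge e^{-2}$. On that event the error at $x$ is $1/9$.

**The case $L\ge1$.** With probability at least $1/2$, the source contains at least $n'=\lceil n/2\rceil$ samples. Conditionally on this, counting only the first $n'$ of them gives independent variables $T_a'\le T_a$ with law $\mathrm{Bin}(n',q)$.

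Slud's inequality [14] states that, for $q\le1/4$ and an integer $l$ with $n'q\le l\le n'$,
$$
\Pr[T_a'\ge l]\ge1-\Phi\Big(\frac{l-n'q}{\sqrt{n'q(1-q)}}\Big),
$$
where $\Phi$ is the standard normal distribution function. For $1\le s\le\sqrt L$, take $l=\lceil n'q+s\sqrt{n'q}\,\rceil$. Since $n'q\ge L$, we have $l\le3n'q\le n'$, and
$$
\Pr[T_a'\ge L+s\sqrt L]\ge1-\Phi(3s)\ge e^{-7s^2}.
$$
On this event, the error at $a$ is at least $f(1+s/\sqrt L)-f(1)\ge s/(12\sqrt L)$.

Taking $s=1$ gives the pointwise bound. For large $n$ we may also take $s^2=\min\{L,(\log n)/14\}$. Each of the $N$ independent events then has probability at least $n^{-1/2}$, so one of them occurs with probability at least $1-1/e$. This gives the uniform bound.

**Bias.** A direct computation shows that, for $s\ge0$,
$$
f(1)+f'(1)(s-1)-f(s)=\frac{8+s}{8}\,(f(s)-f(1))^2.
$$
Put $s=T_1/L$ and take expectations. Then $v^*(x)-\mathbb Ev_n^*(x)\ge\mathbb E(v_n^*(x)-v^*(x))^2$, and the pointwise bound completes the proof. ∎

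### B.4 Proof of Theorem 4.5

In this subsection, $C$ denotes constants depending only on $K$. We identify a cell with the set of vertices located in it. The geometry enters only through the load.

**Lemma B.2.** *Suppose that each cell contains between $D$ and $5KD$ vertices of $\mathcal G_m(\gamma)$, where $D\geq1$. Suppose also that each cell with $\mu(Q\cap M^s)\ge\delta$ contains at least $D$ source vertices. Then $\eta\le C/D$, for every $\gamma>0$.*

*Proof.* Let $g=g_y$, and let $s_Q$ be a median of $g$ on $Q$. Suppose $\mathsf d(Q,Q')\le1$. At least $D/2$ vertices of $Q$ have $g\le s_Q$. Applying (2.2) to $\{g>s_Q\}$ and using condition 2,
$$
\frac D{2K}\sum_{z\in Q'}(g(z)-s_Q)_+\le1.
$$
The negative parts vanish if $s_Q=0$. Otherwise they obey the same bound, by (2.2) for $\{g\ge s_Q\}$. Thus $\sum_{z\in Q'}|g(z)-s_Q|\le4K/D$.

Comparing this with the same bound for $s_{Q'}$ gives $|s_Q-s_{Q'}|\le8K/D^2$. Chaining along a path of cells, we get for all $Q,Q'$
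$$
\sum_{z\in Q'}|g(z)-s_Q|\le C\,\frac{1+\mathsf d(Q,Q')}{D}. \tag{B.4}
$$
Also $\gamma s_QD/2\le\gamma\sum g\le1$. By condition 3, every $j\in Q$ therefore satisfies
$$
\sum_{z\in\bar V}W(z,j)|g(z)-s_Q|\le C/D. \tag{B.5}
$$

It remains to bound $|g(j)-s_Q|\sum_{z\in\bar V}W(z,j)$ by $C/D$ for $j\ne y$. If $j\notin S$, then $g(j)$ is the $W(\cdot,j)$-weighted mean of $g$, and (B.5) suffices.

If $j\in S$, then $g(j)=0$. By condition 4, $g$ vanishes at $D$ or more vertices of a cell within distance $K$ of $Q$. So (B.4) gives $s_Q\le C/D^2$. Since $\sum_{z\in V}W(z,j)\le CD$ and $\gamma s_Q\le2/D$, the bound follows. ∎

We now prove the theorem. We may assume that $n\delta$ is at least a large multiple of $t+\log(n/\rho)$, as the claim is otherwise trivial.

Let $E'$ be the event that the hypotheses of Lemma B.2 hold with $D=m\delta/2$ for every $m\ge n$. There are at most $1/\delta\le n$ cells. Chernoff's bounds give
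$$
\Pr[E'\text{ fails}]\le\frac3\delta\sum_{m\ge n}e^{-m\delta/8}\le48n^2e^{-n\delta/8}\le\tfrac12e^{-t}. \tag{B.6}
$$
On $E'$, the load of $\mathcal G_m(\gamma)$ is at most $C/(m\delta)\le1/4$ for all $m\ge n$ and all $\gamma$. For $m>n$, Proposition 3.3(2) then gives
$$
R_m\le b_m:=\frac{C\log(m/\rho)}{m\delta}\le1.
$$
Lemma B.1 applies with $\theta=\delta/C$, $E\supseteq E'$ and $\beta\le C\log(n/\rho)/(n\delta)$. Take $\epsilon^2=144t/(n\theta)$ and use (B.2) and (B.6) to obtain the pointwise bound. The uniform bound follows from (B.3) and a union bound, as in Section B.2. ∎

### B.5 Proof of Proposition 4.6

Take the Voronoi cells of a maximal $r/8$-separated set, breaking ties in a fixed order. Each cell contains the ball of radius $r/17$ about its center and lies in the ball of radius $r/8$. This gives condition 1.

Join two cells when their centers are within $r/2$. Points in equal or adjacent cells are then within $3r/4$, which gives condition 2 for both kernels.

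Subdividing a geodesic into steps of length at most $r/4$ shows that $\mathsf d(Q,Q')\le1+4\operatorname{dist}(z,z')/r$ for $z\in Q$ and $z'\in Q'$. By the volume bounds, a ball of radius $sr$ contains $O((1+s)^d)$ centers. The decay of either kernel now gives condition 3.

Finally, each point of $M^s$ lies in a ball $B(a,r)\subseteq M^s$. The cell containing $a$ has diameter at most $r/4$, so it lies in $M^s$. This gives condition 4. ∎

### B.6 Proof of Theorem 4.7

We may assume that $nr^d$ is at least a large multiple of $\log n$. Then $\log(n/\rho)\le C\log n$. For small $r$ we have $\rho\le1$, and the smooth region $M^s$ is a union of closed balls of radius $r$. By Proposition 4.6, Theorem 4.5 and Chernoff's bound, with probability at least $1-n^{-2}$ every cell contains at least $n\delta/2$ samples and
$$
\max_i|v_n^*(X_i)-v^*(X_i)|\le C\sqrt{\log n/(nr^d)}. \tag{B.7}
$$

**Comparing $v^*$ with $u$.** By elliptic regularity, the restriction of $u$ to $M\setminus M^s$ extends to a smooth function $\tilde u$ on $M$. Taylor expansion in normal coordinates gives, uniformly in $x$,
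$$
\int k(x,y)(\tilde u(y)-\tilde u(x))\,d\mu(y)=\frac{\omega_dr^{d+2}}{2(d+2)}\big(p\Delta\tilde u+2\nabla p\cdot\nabla\tilde u\big)(x)+O(r^{d+3}).
$$
For $x\notin M^s$, the right side is $\rho\tilde u(x)+O(\rho r)$.

Put $w=v^*-\tilde u$, $a=\sup_{M\setminus M^s}|w|$ and $m(x)=\mu(B(x,r))\le1$. Since $\tilde u=1$ on $\partial M^s$, we have $|w|\le Cr$ at points of $M^s$ within distance $r$ of its complement. By (2.4), for $x\notin M^s$,
$$
(\rho+m(x))\,|w(x)|\le m(x)\max\{a,Cr\}+C\rho r.
$$
If $a>Cr$, this implies $a-Cr\le(a-Cr)/(1+\rho)$, which is impossible. Hence $\|v^*-u\|_\infty\le Cr$.

**Points outside the sample.** Let $x\notin M^s$, and let $N_x$ be the number of samples in $B(x,r)$. This ball contains the cell of $x$, so $N_x\ge n\delta/2$. By (2.4), $v_n^*(x)$ is the average of $v_n^*$ over these samples, multiplied by
$$
\frac{N_x}{n\rho+N_x}=1-O(r^2).
$$
The function $u$ is Lipschitz on $M$. Combining this with (B.7) and $\|v^*-u\|_\infty\le Cr$ gives the claimed bound at $x$. On $M^s$, both $v_n^*$ and $u$ equal one. ∎
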